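# Weak Sharp Minima in Quasiconvex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burke and Ferris characterized the weak sharp minima of a convex program by directional derivatives at the solutions. We determine exactly how much of this characterization holds for quasiconvex objectives and for growth of any order $p\ge1$. The setting is $\mathbf R^n$, with closed convex feasible and solution sets, and the main results are local. The derivative condition with modulus $\alpha$ is shown to yield a limiting growth modulus of at least $\theta^p\alpha$, where $\theta\in[0,1]$ measures how well polyhedra approximate the solution set relative to the feasible set. At every boundary solution this bound is attained by a Lipschitz quasiconvex function, which is convex if $p>1$. Thus the condition is sufficient for all quasiconvex objectives precisely when $\theta>0$. In that case it need only be tested at finitely many points. One point is enough for analytic quasiconvex objectives under amenable conic constraints. This gives exact tests for linear and quadratic growth on bounded sets in strictly feasible linear semidefinite programs with multiple solutions.

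**Key words.** weak sharp minima, quasiconvex functions, higher-order growth, amenable cones, finite termination

**AMS subject classifications.** 90C26, 90C31, 49J52, 90C22

## 1. Introduction.

Let $S\subset\mathbf R^n$ be closed and convex, and let $f:S\to\mathbf R\cup\{+\infty\}$ attain a finite minimum $\bar f$. We assume throughout that the solution set $\bar S$ is closed and convex. Put $h:=f-\bar f$ on $S$ and $h:=+\infty$ elsewhere. For $p\ge1$, a point $\bar x\in\bar S$ is a *local weak sharp minimum of order $p$* if

$$\mu_p(\bar x):=\liminf_{y\to\bar x,\ y\in S\setminus\bar S}\ \frac{h(y)}{\operatorname{dist}(y\mid\bar S)^p}>0 .$$

This is a restriction only at the *boundary solutions*, the points of $\Gamma:=\bar S\cap\operatorname{cl}(S\setminus\bar S)$. The natural test for it uses the contingent derivative of order $p$,

$$h_p^-(x;d):=\liminf_{t\downarrow0,\ u\to d}\ t^{-p}h(x+tu),\qquad x\in\bar S,$$

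and asks that

$$h_p^-(x;d)\ge\alpha\operatorname{dist}(d\mid T(x\mid\bar S))^p\quad\text{for all }d\in\mathbf R^n, \tag{1}$$

where $T(x\mid\bar S)$ is the tangent cone. Let $\alpha_p(\bar x)$ be the supremum of those $\alpha\ge0$ for which (1) holds at all $x\in\bar S$ in some neighborhood of $\bar x$.

Burke and Ferris [4, Thms. 2.2 and 2.6] proved that, for $p=1$, the test is necessary, and that it is sufficient with the same modulus when $f$ is convex. In local form their theorem says that $\mu_1=\alpha_1$ for convex $f$. We extend it to quasiconvex $f$, that is, to functions with convex sublevel sets, and to every order $p$. Growth of this kind is the hypothesis under which convergence rates are obtained for quasiconvex subgradient methods [7].

The answer is governed by a number that depends only on the two sets. For $\bar x\in\Gamma$ and a polyhedron $Q\supset\bar S$, define

$$\theta_Q(\bar x):=\liminf_{y\to\bar x,\ y\in S\setminus\bar S}\frac{\operatorname{dist}(y\mid Q)}{\operatorname{dist}(y\mid\bar S)},\qquad \theta(\bar x):=\sup_Q\theta_Q(\bar x)\in[0,1].$$

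Our main result, Theorem 2.5, states that every quasiconvex $f$ satisfies

$$\theta(\bar x)^p\,\alpha_p(\bar x)\le\mu_p(\bar x)\le\alpha_p(\bar x), \tag{2}$$

with $0\cdot\infty:=0$. No continuity or constraint qualification is needed. The factor $\theta(\bar x)^p$ is the best possible for every $S$, $\bar S$, $\bar x$, and $p$. For $p>1$ it is the best possible even among convex functions. When $\theta(\bar x)>0$, Theorem 2.7 reduces the test to positivity at finitely many points, chosen independently of $f$ and $p$. The function $\min\{|x|,1\}$ shows that global growth cannot be expected for quasiconvex objectives.

The closest earlier results are of three kinds. First, the convex theorem was localized and carried to normed spaces by Burke and Deng [3], and sufficient conditions of the same type are known under subsmoothness; see Zheng and Ng [20]. A quasiconvex function need not be subsmooth.

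Second, conditions of higher order go back to Studniarski [16] for isolated minima, and necessary conditions such as (1) to Ward [19]. The upper bound in (2) is therefore known. The sufficient conditions of Studniarski and Ward [17] use a derivative whose base point moves along $\bar S$ during the limit, and so include a uniformity that (1) lacks.

Third, pointwise tests are available for special convex problems. These include differentiable convex inequalities (Li [9]), quadratic growth in smooth convex programming (Bonnans and Ioffe [1]), and solution sets that agree locally with their tangent cone (Li, Meng, and Yang [8]). The idea of testing a conic system at one relative interior point appears in Pataki's work on closedness of linear images [14]. To our knowledge, the lower bound in (2), its attainment, and the finite test for quasiconvex objectives are new.

The general theory occupies §2. In §3 we apply it to unconstrained, conic, and semidefinite programs, and §4 records a consequence for finite termination.

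The norm is Euclidean, $\mathbf B$ is its closed unit ball, and $P(y\mid C)$ is the projection of $y$ onto $C$. The tangent and normal cones of convex analysis [15] are $T(x\mid C)$ and $N(x\mid C)$. For $C=\bar S$ we write $T(x)$ and $N(x)$, and $\sigma$ denotes the support function of $\bar S$. We use the following standard facts, in which $C$ is closed and convex and $x\in C$:

$$\lim_{t\downarrow0,\ u\to d}\frac{\operatorname{dist}(x+tu\mid C)}{t}=\operatorname{dist}(d\mid T(x\mid C))=\max\{\langle v,d\rangle: v\in\mathbf B\cap N(x\mid C)\}. \tag{3}$$

If $v\in N(\bar x)$ and $z\in\bar S$, then

$$v\in N(z)\iff\langle v,z-\bar x\rangle=0. \tag{4}$$

We call $(z,w)$ a *normal pair* if $z\in\bar S$, $0\ne w\in N(z)$, and $z+w\in S$. Then $\operatorname{dist}(z+w\mid\bar S)=\|w\|$, and $(z,tw)$ is a normal pair for $0<t\le1$. Each $y\in S\setminus\bar S$ gives the normal pair $(z,y-z)$ with $z=P(y\mid\bar S)$.

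## 2. Geometry of the solution set.

Fix $\bar x\in\Gamma$ and write $\theta=\theta(\bar x)$. Our first task is to express $\theta$ through normal vectors. Let $A$ be a finite set of unit vectors in $N(\bar x)$, and let $c,\delta>0$. We call $(A,\delta)$ a *$c$-certificate* if, for every normal pair $(z,w)$ with $\|z-\bar x\|<\delta$,

$$\langle a,w\rangle\ge c\|w\|\quad\text{for some }a\in A\cap N(z).$$

It will be important that $a$ is exactly normal at $z$.

**LEMMA 2.1.** *Let $c>0$.*

(a) *If a $c$-certificate exists, then $c\le\theta$.*

(b) *If $c<\theta_Q(\bar x)$ for a polyhedron $Q\supset\bar S$, then there is a $c$-certificate with $A\subset N(\bar x\mid Q)$.*

*Proof.* (a) The polyhedron $Q:=\{y:\langle a,y-\bar x\rangle\le0\ \ \forall a\in A\}$ contains $\bar S$. Let $y\in S\setminus\bar S$ with $\|y-\bar x\|<\delta$, and put $z:=P(y\mid\bar S)$. Then $\|z-\bar x\|<\delta$. The certificate and (4) provide $a\in A$ with

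$$\operatorname{dist}(y\mid Q)\ge\langle a,y-\bar x\rangle=\langle a,y-z\rangle\ge c\operatorname{dist}(y\mid\bar S).$$

(b) Take $c<c'<\theta_Q(\bar x)$. Choose $\delta$ so that, on the open ball of radius $\delta$ about $\bar x$, the quotient defining $\theta_Q$ is at least $c'$ and the inequalities of $Q$ that are inactive at $\bar x$ remain inactive. As $z$ ranges over the points of $\bar S$ in this ball, only finitely many cones $N(z\mid Q)$ occur. Each is contained in $N(z)$ and in $N(\bar x\mid Q)\subset N(\bar x)$. Choose a finite $(c'-c)$-net among the unit vectors of each cone, and let $A$ be the union of the nets.

Let $(z,w)$ be a normal pair with $z$ in the ball. For small $t>0$ we have $\operatorname{dist}(z+tw\mid Q)\ge c't\|w\|$. By (3), some unit $v\in N(z\mid Q)$ has $\langle v,w\rangle\ge c'\|w\|$. An element $a\in A\cap N(z\mid Q)$ within $c'-c$ of $v$ satisfies $\langle a,w\rangle\ge c\|w\|$. □

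Quasiconvexity enters only through the next lemma, which moves a displacement from one solution to another.

**LEMMA 2.2.** *Let $f$ be quasiconvex. Suppose that $x,z\in\bar S$, $0<s<1$, and $q:=(x-sz)/(1-s)\in\bar S$. Then $N(x)\subset N(z)$ and*

$$h(x+sw)\le h(z+w)\quad\text{for all }w\in\mathbf R^n. \tag{5}$$

*If $G\subset\bar S$ is convex and $x\in\operatorname{ri}G$, then a single $s$ meets the hypothesis for all $z$ in a given bounded subset of $G$. In particular, $N(\cdot)$ is constant on $\operatorname{ri}G$.*

*Proof.* We have $x+sw=s(z+w)+(1-s)q$ and $h(q)=0\le h(z+w)$, which gives (5). A linear function that is maximized over $\bar S$ at $x=sz+(1-s)q$ is also maximized at $z$. Finally, $q=x+\frac{s}{1-s}(x-z)$ lies in $\operatorname{aff}G$ and tends to $x$ as $s\downarrow0$, uniformly for bounded $z\in G$. □

To show that (2) is exact, we must lower a function along a sequence without changing its derivative at any solution. The difficulty is that one sequence has to respect uncountably many supporting half-spaces. We handle them simultaneously by the familiar device of splitting a sequence of vectors according to orders of magnitude.

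**LEMMA 2.3.** *For any sequence $\{u_k\}\subset\mathbf R^n$ there are an infinite index set $K$ and numbers $\delta_k>0$ with the following property. For each $v\in\mathbf R^n$, either $\langle v,u_k\rangle=0$ for all $k\in K$, or $|\langle v,u_k\rangle|\ge\delta_k$ for all large $k\in K$.*

*Proof.* We use induction on the dimension of the span of the sequence. If infinitely many terms vanish, take their indices for $K$. Otherwise pass to a subsequence with $u_k\ne0$ and $u_k/\|u_k\|\to e$. The vectors $u_k':=u_k-\langle u_k,e\rangle e$ span a space of smaller dimension, so the induction hypothesis supplies $K$ and $\delta_k'$ for them. Set $\delta_k:=\min\{\delta_k',\|u_k\|/k\}$.

If $\langle v,e\rangle\neq0$, then $|\langle v,u_k\rangle|\ge\frac12|\langle v,e\rangle|\,\|u_k\|\ge\delta_k$ eventually. If $\langle v,e\rangle=0$, then $\langle v,u_k\rangle=\langle v,u_k'\rangle$, and the induction hypothesis applies. □

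**LEMMA 2.4.** *There are an infinite index set $K$ and points $y_k\in S\setminus\bar S$, $k\in K$, converging to $\bar x$, such that for each unit vector $v$*

$$\langle v,y_k\rangle-\sigma(v)\le(\theta+2/k)\operatorname{dist}(y_k\mid\bar S) \tag{6}$$

*for all but finitely many $k\in K$.*

*Proof.* We choose normal pairs $(z_k,w_k)$ recursively. Given $z_1,\dots,z_{k-1}$, put

$$N_J:=N(\bar x)\cap\bigcap_{j\in J}N(z_j),\qquad J\subset\{1,\dots,k-1\}.$$

Let $A_k$ be a finite set of unit vectors in $N(\bar x)$ such that, for each $J$, every unit vector of $N_J$ is within $1/k$ of an element of $A_k\cap N_J$. By Lemma 2.1(a), $(A_k,1/k)$ is not a $(\theta+1/k)$-certificate. Hence there is a normal pair $(z_k,w_k)$ with $\|z_k-\bar x\|<1/k$ and

$$\langle a,w_k\rangle<(\theta+1/k)\|w_k\|\quad\text{for all }a\in A_k\cap N(z_k). \tag{7}$$

Apply Lemma 2.3 to $u_k:=\bar x-z_k$. For $k\in K$, shorten $w_k$ so that $r_k:=\|w_k\|\le\min\{\delta_k,1/k\}$. This preserves (7). Set $y_k:=z_k+w_k$. Then $y_k\to\bar x$ and $\operatorname{dist}(y_k\mid\bar S)=r_k$. For a unit vector $v$,

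$$\langle v,y_k\rangle-\sigma(v)=\langle v,w_k\rangle-\bigl[\sigma(v)-\langle v,z_k\rangle\bigr]. \tag{8}$$

If $v\notin N(\bar x)$, the bracket has a positive, possibly infinite, limit. Thus (8) is eventually negative.

If $v\in N(\bar x)$, the bracket equals $\langle v,u_k\rangle\ge0$. When this is eventually at least $\delta_k\ge r_k$, the expression (8) is eventually nonpositive.

It remains to treat $v\in N(\bar x)$ with $\langle v,u_k\rangle=0$ for all $k\in K$. Choose a finite $J\subset K$ such that $\{u_j\}_{j\in J}$ and $\{u_k\}_{k\in K}$ have the same span. By (4), $v\in N_J$. Let $k\in K$ exceed every index in $J$, and take $a\in A_k\cap N_J$ with $\|a-v\|\le1/k$. By (4), $a$ is orthogonal to each $u_j$, $j\in J$. It is therefore orthogonal to $u_k$, and so $a\in N(z_k)$. Now (7) gives $\langle v,w_k\rangle\le(\theta+2/k)r_k$, which is (6). □

We can now prove the main result.

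**THEOREM 2.5.** *Let $\bar S\subset S$ be closed convex subsets of $\mathbf R^n$, let $\bar x\in\Gamma$, and let $p\ge1$.*

(a) *Every quasiconvex function on $S$ with solution set $\bar S$ satisfies*

$$\theta(\bar x)^p\alpha_p(\bar x)\le\mu_p(\bar x)\le\alpha_p(\bar x).$$

(b) *There is a Lipschitz quasiconvex function $f:\mathbf R^n\to[0,\infty)$, convex if $p>1$, that vanishes exactly on $\bar S$, satisfies*

$$\lim_{t\downarrow0,\ u\to d}t^{-p}f(x+tu)=\operatorname{dist}(d\mid T(x))^p\quad\text{for all }x\in\bar S,\ d\in\mathbf R^n, \tag{9}$$

*and has $\alpha_p(\bar x)=1$ and $\mu_p(\bar x)=\theta(\bar x)^p$ relative to $S$.*

*Proof.* (a) If $0<\alpha<\mu_p(\bar x)$, then $h\ge\alpha\operatorname{dist}(\cdot\mid\bar S)^p$ near $\bar x$. By (3), condition (1) holds at all solutions near $\bar x$. This proves the upper bound.

For the lower bound, we may assume that $\theta$ and $\alpha_p(\bar x)$ are positive. Take $0<c<\theta$ and $0<\alpha<\alpha_p(\bar x)$, and let $(A,\delta)$ be a $c$-certificate. Choose $y_k\to\bar x$ in $S\setminus\bar S$ realizing the lower limit $\mu_p(\bar x)$. Put

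$$z_k:=P(y_k\mid\bar S),\qquad w_k:=y_k-z_k,\qquad r_k:=\|w_k\|.$$

After passing to a subsequence, $w_k/r_k\to d$, and one vector $a\in A$ satisfies $a\in N(z_k)$ and $\langle a,w_k\rangle\ge cr_k$ for all $k$.

The convex set $G:=\{z\in\bar S:a\in N(z)\}$ contains $\bar x$ and every $z_k$. Fix $x_0\in\operatorname{ri}G$. For $s<1$ sufficiently close to $1$, condition (1) holds at $x:=s\bar x+(1-s)x_0\in G$. Since $z_k\to\bar x$,

$$\frac{x-sz_k}{1-s}=x_0+\frac{s}{1-s}(\bar x-z_k)\in G$$

for large $k$. Lemma 2.2 gives $h(y_k)\ge h(x+sw_k)$. Using (1), (3), and $a\in N(x)$, we obtain

$$\mu_p(\bar x)\ge s^ph_p^-(x;d)\ge s^p\alpha\operatorname{dist}(d\mid T(x))^p\ge s^p\alpha\langle a,d\rangle^p\ge s^p\alpha c^p.$$

Let $s\uparrow1$, $c\uparrow\theta$, and $\alpha\uparrow\alpha_p(\bar x)$.

(b) Take $K$ and $y_k$ from Lemma 2.4, and write $r_k:=\operatorname{dist}(y_k\mid\bar S)$. Let $V$ be the set of unit vectors $v$ with $\sigma(v)<\infty$. For $v\in V$ define

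$$\ell_v(y):=\max\{0,\langle v,y\rangle-\sigma(v)\},$$

$$\tau(v):=\min\bigl(\{1\}\cup\{r_k/k:\ k\in K,\ \ell_v(y_k)>(\theta+2/k)r_k\}\bigr).$$

Then $\sup_{v\in V}\ell_v=\operatorname{dist}(\cdot\mid\bar S)$. By Lemma 2.4, the minimum defining $\tau(v)$ is over a finite set, so $\tau(v)>0$.

For $0<\tau\le1$, let $\varphi_\tau(t):=t^p$ on $[0,\tau]$. For $t>\tau$, let

$$\varphi_\tau(t):=\begin{cases}\tau&\text{if }p=1,\\ \tau^p+p\tau^{p-1}(t-\tau)&\text{if }p>1.\end{cases}$$

This function is nondecreasing and $p$-Lipschitz, and $0<\varphi_\tau(t)\le t^p$ for $t>0$. For $p>1$ it is a convex function of Huber type, and $\varphi_\tau(t)\le p\tau^{p-1}t$. Set

$$f(y):=\sup_{v\in V}\varphi_{\tau(v)}(\ell_v(y)).$$

Then $0\le f\le\operatorname{dist}(\cdot\mid\bar S)^p$, and $f$ vanishes exactly on $\bar S$. Each function in the supremum is $p$-Lipschitz and quasiconvex, and is convex if $p>1$. Hence $f$ has the same properties.

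Let $x\in\bar S$, and let $v\in N(x)$ be a unit vector. For $u$ near $d$ and small $t>0$,

$$\ell_v(x+tu)=t\max\{0,\langle v,u\rangle\}\le\tau(v).$$

The lower limit of the quotient in (9) is therefore at least $\max\{0,\langle v,d\rangle\}^p$. Taking the supremum over $v$, and using (3) together with $0\le f\le\operatorname{dist}(\cdot\mid\bar S)^p$, proves (9).

Since $h\ge f$, we get $\alpha_p(\bar x)\ge1$. There are normal pairs $(z,w)$ with $z$ arbitrarily near $\bar x$, and they satisfy $h_p^-(z;w)\le\|w\|^p=\operatorname{dist}(w\mid T(z))^p$. Thus $\alpha_p(\bar x)=1$.

Finally, fix $k\in K$. For each $v\in V$ we have $\ell_v(y_k)\le r_k$, and either $\ell_v(y_k)\le(\theta+2/k)r_k$ or $\tau(v)\le r_k/k$. Consequently,

$$f(y_k)\le\max\{(\theta+2/k)^p,\eta_k\}\,r_k^p,$$

where $\eta_k=1/k$ if $p=1$ and $\eta_k=pk^{1-p}$ if $p>1$. As $\eta_k\to0$, this gives $\mu_p(\bar x)\le\theta^p$. Part (a) gives the reverse inequality. □

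The upper bound in (a) is attained by $\operatorname{dist}(\cdot\mid\bar S)^p$. The next example shows that $\theta$ takes every value in $(0,1]$, even for a fixed curved solution set.

*Example 2.6.* For $m\ge0$, let

$$S:=\{(u,t)\in\mathbf R^2\times\mathbf R:\ t\ge0,\ \|u\|\le1+mt\},\qquad\bar S:=\{(u,0):\|u\|\le1\},$$

and let $\bar x$ lie on the rim of the disk. On $S$ we have $\operatorname{dist}((u,t)\mid\bar S)\le t\sqrt{1+m^2}$. The plane $t=0$ therefore gives $\theta\ge(1+m^2)^{-1/2}$.

Now let $Q\supset\bar S$ be any polyhedron. An inequality of $Q$ that involves $u$ is active at no more than one point of the disk. So there are rim points $(e,0)$, arbitrarily near $\bar x$, at which no such inequality is active. For small $t>0$ we then have $((1+mt)e,0)\in Q$. The feasible point $((1+mt)e,t)$ is within $t$ of $Q$ and at distance $t\sqrt{1+m^2}$ from $\bar S$. Hence $\theta=(1+m^2)^{-1/2}$.

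If we only wish to know whether $\mu_p(\bar x)$ is positive, much less than (1) has to be verified. Recall that $x$ is a *strict minimizer of order $p$* on a set $C$ if $f(y)\ge f(x)+\alpha\|y-x\|^p$ for some $\alpha>0$ and all $y\in C$ near $x$.

**THEOREM 2.7.** *Let $\bar S\subset S$ be closed and convex, and let $\bar x\in\Gamma$. If $\theta(\bar x)>0$, there is a finite set $E\subset\bar S$ such that, for every $p\ge1$ and every quasiconvex $f$ on $S$ with solution set $\bar S$, the following are equivalent:*

1. *$\bar x$ is a local weak sharp minimum of order $p$.*
2. *$h_p^-(x;d)>0$ for all $x\in E$ and all nonzero $d\in N(x)$.*
3. *Each $x\in E$ is a strict minimizer of order $p$ of $f$ on $S\cap(x+N(x))$.*

*If $\theta_Q(\bar x)>0$ for an affine set $Q\supset\bar S$, then $E$ may consist of any one point of $\operatorname{ri}\bar S$. If $\theta(\bar x)=0$, then for each $p$ there is a quasiconvex $f$ for which 2 and 3 hold with $E=\bar S$ while 1 fails.*

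*Proof.* Suppose $\theta>0$. Let $(A,\delta)$ be a $c$-certificate with $c>0$, and let $W$ be the open ball of radius $\delta$ about $\bar x$. For $I\subset A$, the set

$$G_I:=\{z\in\bar S:I\subset N(z)\}$$

is closed and convex by (4), and it contains $\bar x$. Choose any $x_I\in\operatorname{ri}G_I$, and put $E:=\{x_I:I\subset A\}$. If $\theta_Q(\bar x)>0$ with $Q$ affine, Lemma 2.1(b) lets us take each $\langle a,\cdot\rangle$, $a\in A$, constant on $\bar S$. Then every $G_I$ equals $\bar S$, and one point serves for all $I$.

[1 $\Longrightarrow$ 2]. By Theorem 2.5(a), condition (1) holds with some $\alpha>0$ at a point $x\in\operatorname{ri}G_I$ near $\bar x$. Lemma 2.2 gives $N(x)=N(x_I)$ and an $s$ with $h(x+sw)\le h(x_I+w)$ for all $w$. For $d\in N(x_I)$ it follows that

$$h_p^-(x_I;d)\ge s^ph_p^-(x;d)\ge s^p\alpha\|d\|^p.$$

[2 $\Longrightarrow$ 3]. If 3 fails at $x$, there are nonzero $w_k\to0$ in $N(x)$ with $h(x+w_k)=o(\|w_k\|^p)$. A cluster point $d$ of $w_k/\|w_k\|$ violates 2.

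[3 $\Longrightarrow$ 1]. Call a sequence $\{y_k\}\subset S\setminus\bar S$ *flat* if it converges to a point of $\bar S\cap W$ and $h(y_k)=o(\operatorname{dist}(y_k\mid\bar S)^p)$. Say that it has *type* $I$ if $A\cap N(P(y_k\mid\bar S))=I$ for all $k$. Every flat sequence has a subsequence with a type. Since $G_I$ is closed, this type is contained in $A\cap N(\lim y_k)$.

Suppose that 1 fails. Then flat sequences exist, and we choose one whose type $I$ has the least cardinality. Write $y_k=z_k+w_k$ with $z_k=P(y_k\mid\bar S)\in G_I$. For large $k$, the certificate provides $a_k\in I$ with $\langle a_k,w_k\rangle\ge c\|w_k\|$.

Choose $x\in W\cap\operatorname{ri}G_I$. By Lemma 2.2, $A\cap N(x)=I$, and there is an $s\in(0,1)$ such that the points $y_k':=x+sw_k$ satisfy $h(y_k')\le h(y_k)$. Since $a_k\in N(x)$,

$$\operatorname{dist}(y_k'\mid\bar S)\ge\langle a_k,sw_k\rangle\ge cs\|w_k\|.$$

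Thus a tail of $\{y_k'\}$ is flat, with limit $x$. Pass to a subsequence with a type. That type is contained in $I$, and so it equals $I$ by minimality.

The projections $z_k':=P(y_k'\mid\bar S)$ therefore lie in $G_I$. They converge to $x$, so they eventually lie in $\operatorname{ri}G_I$. Hence

$$w_k':=y_k'-z_k'\in N(z_k')=N(x_I).$$

A second application of Lemma 2.2 gives $s'\in(0,1)$ with

$$h(x_I+s'w_k')\le h(y_k')=o(\|w_k'\|^p).$$

This contradicts 3 at $x_I$.

If $\theta=0$, the function in Theorem 2.5(b) satisfies 2, and hence 3, with $E=\bar S$, but it violates 1. □

## 3. Three classes of problems.

We now evaluate $\theta$ in the absence of constraints and show that it is positive for a large class of conic programs.

### 3.1. Unconstrained problems.

Here $\theta$ takes only its two extreme values. In the next statement, $\partial f$ is the Clarke subdifferential [5].

**COROLLARY 3.1.** *Let $S=\mathbf R^n$, and let $\bar x$ be a boundary point of the closed convex set $\bar S$.*

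(a) *If $\bar S$ coincides with a polyhedron near $\bar x$, then $\mu_p(\bar x)=\alpha_p(\bar x)$ for every $p\ge1$ and every quasiconvex $f$ with solution set $\bar S$.*

(b) *Otherwise $\theta(\bar x)=0$. There is then a Lipschitz quasiconvex $f$ with solution set $\bar S$ such that $\mu_1(\bar x)=0$, although*

$$f'(x;d)=\operatorname{dist}(d\mid T(x)),\qquad\partial f(x)=\mathbf B\cap N(x)\qquad\text{for all }x\in\bar S,\ d\in\mathbf R^n.$$

*Proof.* (a) The polyhedron $Q=\bar x+T(\bar x)$ contains $\bar S$ and agrees with it near $\bar x$. Thus $\theta=1$, and Theorem 2.5(a) applies.

(b) If $\theta_Q(\bar x)>0$, then $Q\setminus\bar S$ has no points near $\bar x$, which is case (a). So $\theta=0$. Take the $1$-Lipschitz function of Theorem 2.5(b) with $p=1$. Equation (9) gives the formula for $f'$ and the inclusion $\mathbf B\cap N(x)\subset\partial f(x)$.

At a point $y$ of differentiability, quasiconvexity gives $\langle\nabla f(y),z-y\rangle\le0$ for all $z\in\bar S$. Every limit of gradients at $x$ therefore lies in $\mathbf B\cap N(x)$. Since $\partial f(x)$ is the convex hull of these limits [5, Thm. 2.5.1], equality follows. □

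*Remark.* The function in (b) is regular at every solution and satisfies statements 2–6 of [4, Thm. 2.2] with $\alpha=1$, while statement 1 of that theorem fails even locally.

### 3.2. Conic programming.

Consider a feasible set

$$S=\{x: g_j(x)\in K_j,\ j=1,\dots,m\}, \tag{10}$$

where each $g_j$ is affine and each $K_j$ is a finite-dimensional closed convex set. Following Lourenço [10] and Lourenço, Roshchina, and Saunderson [11], a face $F$ of $K_j$ is *amenable* if, on each bounded subset of $\operatorname{aff}F$,

$$\operatorname{dist}(\cdot\mid F)\le\kappa\operatorname{dist}(\cdot\mid K_j)$$

for some $\kappa$. The set $K_j$ is amenable if all its faces are.

Every hyperbolicity cone is amenable [12, Thm. 1.1]. This includes the semidefinite and second-order cones. A cone of dimension three, such as the exponential cone, need not be amenable, but its proper faces are polyhedral. Both situations are covered below. The proof combines amenability with the classical Slater-point estimate, much as in [11, Prop. 3.4].

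**THEOREM 3.2.** *Let $S$ be given by (10), and suppose that each face of each $K_j$ is amenable or polyhedral. If $\bar S=S\cap Q_0$ for a polyhedron $Q_0$, then there is a polyhedron $Q\supset\bar S$ with $\theta_Q>0$ throughout $\Gamma$. If $Q_0$ is affine and every $K_j$ is amenable, then $Q$ may be taken affine.*

*Proof.* Fix $\hat x\in\operatorname{ri}\bar S$. Let $F_j$ be the face of $K_j$ with $g_j(\hat x)\in\operatorname{ri}F_j$. Then $g_j(\bar S)\subset F_j$. Let $J$ be the set of indices for which $F_j$ is amenable, and define

$$Q:=\{x\in Q_0:\ g_j(x)\in\operatorname{aff}F_j\ \ (j\in J),\quad g_j(x)\in F_j\ \ (j\notin J)\}.$$

This is a polyhedron containing $\bar S$, and it is affine under the final hypothesis. Choose $\rho>0$ so that, for each $j\in J$, the face $F_j$ contains the closed ball of radius $\rho$ about $g_j(\hat x)$ in $\operatorname{aff}F_j$.

Let $\bar x\in\Gamma$ and $y\in S$ with $\|y-\bar x\|\le1$. Put $q:=P(y\mid Q)$ and $e:=\|y-q\|$, and note that $\|q-\bar x\|\le1$. Since $g_j(y)\in K_j$, amenability gives $\kappa>0$, independent of $y$, and decompositions

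$$g_j(q)=u_j+\eta_j,\qquad u_j\in F_j,\quad\|\eta_j\|\le\kappa e\qquad(j\in J).$$

If $e=0$, then $y\in S\cap Q_0=\bar S$. Otherwise set $t:=\kappa e/(\rho+\kappa e)$ and $z:=(1-t)q+t\hat x\in Q$. The vector $\frac{1-t}{t}\eta_j$ is parallel to $\operatorname{aff}F_j$ and has norm at most $\rho$, so

$$g_j(z)=(1-t)u_j+t\Bigl(g_j(\hat x)+\frac{1-t}{t}\eta_j\Bigr)\in F_j\qquad(j\in J).$$

Thus $z\in S\cap Q_0=\bar S$, and

$$\operatorname{dist}(y\mid\bar S)\le e+t\|q-\hat x\|\le\Bigl(1+\frac\kappa\rho(1+\|\bar x-\hat x\|)\Bigr)\operatorname{dist}(y\mid Q).\qquad\square$$

The finite test of Theorem 2.7 therefore applies on these feasible sets to every objective whose sublevel sets are cut out of $S$ by polyhedra. An example is a finite maximum of linear fractional functions with positive denominators. For analytic objectives we obtain a one-point test.

**COROLLARY 3.3.** *Let $S$ be given by (10) with every $K_j$ amenable. Let $f$ be quasiconvex on $S$ and real analytic on an open convex set containing $S$, with $\emptyset\neq\bar S\ne S$. Let $L$ be the subspace parallel to $\operatorname{aff}\bar S$, and fix $\hat x\in\operatorname{ri}\bar S$. For each $p\ge1$ the following are equivalent:*

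1. *On each bounded subset of $S$, $f-\bar f\ge\alpha\operatorname{dist}(\cdot\mid\bar S)^p$ for some $\alpha>0$.*
2. *Some point of $\bar S$ is a local weak sharp minimum of order $p$.*
3. *$\hat x$ is a strict minimizer of order $p$ on $S\cap(\hat x+L^\perp)$.*

*For $p=1$, these statements are also equivalent to*

$$\langle\nabla f(\hat x),d\rangle>0\quad\text{for all nonzero }d\in T(\hat x\mid S)\cap L^\perp. \tag{11}$$

*Proof.* By the identity theorem, $f$ is constant on the part of $\operatorname{aff}\bar S$ that lies in its domain. Hence $\bar S=S\cap\operatorname{aff}\bar S$. A segment from a solution to a point of $S\setminus\bar S$ leaves $\operatorname{aff}\bar S$ immediately, so $\Gamma=\bar S$.

By Theorems 3.2 and 2.7, we may use $E=\{\hat x\}$ at every $\bar x\in\bar S$. Since $N(\hat x)=L^\perp$, statement 2 implies 3, and 3 implies $\mu_p>0$ on all of $\bar S$. This in turn implies 1. Otherwise there would be a bounded sequence in $S\setminus\bar S$ along which $h/\operatorname{dist}(\cdot\mid\bar S)^p\to0$, and any cluster point would be a solution with $\mu_p=0$. Clearly 1 implies 2.

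Finally, $h_1^-(\hat x;d)$ equals $\langle\nabla f(\hat x),d\rangle$ on $T(\hat x\mid S)$ and $+\infty$ elsewhere. Thus (11) is statement 2 of Theorem 2.7. □

### 3.3. Semidefinite programming.

Corollary 3.3 reduces a problem with many solutions to one with a unique solution, where exact second-order conditions are known. We illustrate this with

$$\text{minimize }\langle c,x\rangle\quad\text{subject to }X(x):=A_0+\mathcal Ax\succeq0, \tag{12}$$

where $c\ne0$, $A_0$ is symmetric, and $\mathcal A$ is a linear map into the symmetric matrices. Assume that (12) has a solution and that $X(x^0)\succ0$ for some $x^0$. Fix $\hat x\in\operatorname{ri}\bar S$, put $\hat X:=X(\hat x)$, and let the columns of $U$ form a basis of $\ker\hat X$. The critical cone and the multiplier set are

$$C:=\{d:\langle c,d\rangle\le0,\ U^T(\mathcal Ad)U\succeq0\},\qquad\Lambda:=\{Y\succeq0:\mathcal A^*Y=c,\ Y\hat X=0\}.$$

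We use two facts from [2, §5.3], valid at any solution $\hat x$ of a strictly feasible linear semidefinite program. First, $T(\hat x\mid S)=\{d:U^T(\mathcal Ad)U\succeq0\}$. Second, $\hat x$ is a strict minimizer of order $2$ if and only if each nonzero $d\in C$ admits $Y\in\Lambda$ with

$$\langle Y,(\mathcal Ad)\hat X^\dagger(\mathcal Ad)\rangle>0, \tag{13}$$

where $\hat X^\dagger$ is the pseudoinverse.

**THEOREM 3.4.** *Suppose that (12) is solvable and strictly feasible, with $c\ne0$, and let $\hat x\in\operatorname{ri}\bar S$.*

(a) *Growth of order $1$ holds on bounded sets if and only if $(\mathcal Ad)U=0$ for every $d\in C$.*

(b) *Growth of order $2$ holds on bounded sets if and only if $(\mathcal Ad)U=0$ for every $d\in C$ that satisfies $Y(\mathcal Ad)\hat X=0$ for all $Y\in\Lambda$.*

*Proof.* The matrices $\hat X\pm t\mathcal Ad$ are both positive semidefinite for small $t>0$ exactly when $(\mathcal Ad)U=0$. In that case optimality forces $\langle c,d\rangle=0$. Hence $L=\{d:(\mathcal Ad)U=0\}$ and $C+L=C$.

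(a) Condition (11) says that $C\cap L^\perp=\{0\}$, or equivalently that $C=L$.

(b) Consider the problem of minimizing $\langle c,w\rangle$ over $w\in L^\perp$ subject to $\hat X+\mathcal Aw\succeq0$. If $w$ is the component of $x^0-\hat x$ in $L^\perp$, then $U^T(\mathcal Aw)U=U^TX(x^0)U\succ0$. So $\hat X+t\mathcal Aw\succ0$ for small $t>0$, and this problem is strictly feasible.

Its critical cone at $0$ is $C\cap L^\perp$. Its multipliers are the matrices $Y\succeq0$ with $Y\hat X=0$ and $c-\mathcal A^*Y\in L$. Such a $Y$ has the form $U\hat YU^T$, so $Y(\mathcal Al)=0$ for $l\in L$. Thus $c-\mathcal A^*Y$ also belongs to $L^\perp$, and the multiplier set is $\Lambda$.

The left side of (13) is $\|Y^{1/2}(\mathcal Ad)(\hat X^\dagger)^{1/2}\|_F^2$, which vanishes exactly when $Y(\mathcal Ad)\hat X=0$. By Corollary 3.3, growth of order $2$ therefore holds if and only if the cone

$$\{d\in C:Y(\mathcal Ad)\hat X=0\ \ \forall Y\in\Lambda\}$$

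meets $L^\perp$ only at $0$. This cone is invariant under translation by $L$, so the condition means that it equals $L$. □

*Remark.* Strict complementarity is a known sufficient condition for quadratic growth; see Sturm [18] and Cui, Sun, and Toh [6]. The criterion in (b) is necessary and sufficient, and it assumes neither strict complementarity nor uniqueness.

## 4. A consequence for finite termination.

For convex objectives with weak sharp minima, Burke and Ferris [4, Thm. 4.7] characterized finite termination by the vanishing of the projected gradient. Marcotte and Zhu [13] carried the criterion to variational inequalities. The passage from sharpness to termination below is standard. What Corollary 3.3 adds is that the hypothesis can be checked at a single solution.

**COROLLARY 4.1.** *In the setting of Corollary 3.3, assume (11). Let $\{x^k\}\subset S$ be bounded, with $\operatorname{dist}(x^k\mid\bar S)\to0$. Then $x^k\in\bar S$ for all large $k$ if and only if*

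$$\gamma_k:=\|P(-\nabla f(x^k)\mid T(x^k\mid S))\|\to0.$$

*Proof.* At a solution, $-\nabla f(x^k)\in N(x^k\mid S)$, so $\gamma_k=0$. For the converse, put $z^k:=P(x^k\mid\bar S)$ and $r_k:=\|x^k-z^k\|$. Since $z^k-x^k\in T(x^k\mid S)$, the Moreau decomposition gives $\langle\nabla f(x^k),x^k-z^k\rangle\le\gamma_kr_k$. By Corollary 3.3 and the uniform continuity of $\nabla f$ on bounded subsets of $S$, there is an $\alpha>0$ with

$$\alpha r_k\le f(x^k)-f(z^k)\le(\gamma_k+o(1))\,r_k .$$

If $\gamma_k\to0$, this forces $r_k=0$ for all large $k$. □
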